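# The exact price of an intractable proposal in multiple importance sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When a proposal is a mixture of $K$ components and only the joint density of a point and its label can be evaluated, the balance heuristic is unavailable and the Rao-Blackwellized estimator has to visit every label. We ask how much accuracy is lost by an estimator that takes $N\ll K$ independent draws, evaluates densities only at those draws, and inspects a fraction $\phi$ of the labels. For bounded importance weights we prove a local asymptotic minimax bound for normalising constants and their ratios. It is a discounted sum of autocovariances of the Gibbs sampler for the point and its label, with a discount $\theta$ solving $\theta e^{1-\theta}=1-\phi$. For each fixed $\phi>0$ a self-consistent estimator attains the bound, provided the components are bounded relative to the mixture. When $\phi=0$ the bound for a normalising constant is infinite. If the components are also bounded below relative to the mixture, the bound for a Bayes factor stays finite, and the balance heuristic with estimated mixture weights attains it using only the drawn labels.

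## 1 Introduction

Importance sampling from a mixture is a standard way of estimating normalising constants. If the mixture has many components, evaluating its density can cost far more than sampling from it. The balance heuristic of Veach & Guibas (1995) avoids this cost by evaluating only the components that were used.

Medina-Aguayo & Everitt (2019) study this idea when the number of components $K$ is much larger than the number of draws $N$. They also identify a harder setting, which arises when the label records an ordering: the joint density of the point and its label can be evaluated, but its factorisation into a mixture weight and a normalised component is unknown. They propose several estimators for this setting, find that these struggle when $K$ is very large, and suggest that their methods could also be used for expectations. How accurate any estimator can be is left open.

In this work we answer that question exactly, in an asymptotic sense, for estimators based on density values at the drawn points. Let $P$ be the Gibbs kernel that draws a label given the point and then a point given the label. Let $g$ be the normalised importance weight, or the difference of two such weights in the case of a Bayes factor. If $K/N\to\infty$ and a fraction $\phi$ of the labels may be inspected, the local minimax variance on the logarithmic scale is $1/N$ times

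$$
\operatorname{var}(g)+\sum_{k\ge1}\theta^k\langle g,P^kg\rangle,\qquad \theta e^{1-\theta}=1-\phi .
$$

The first term is the Rao-Blackwellized variance, and the series is the price of intractability. The lower bound holds around every finite mixture with bounded importance weights. The upper bounds are uniform in $K$ and in the mixture weights. They need bounded importance weights and components bounded above relative to the mixture, and also bounded below when $\phi=0$.

Two lines of earlier work are closest to ours. The first treats samples from densities with unknown normalising constants, under the names of biased sampling, reverse logistic regression and MBAR (Vardi, 1985; Gill et al., 1988; Geyer, 1994; Kong et al., 2003; Tan, 2004; Shirts & Chodera, 2008; Li et al., 2022). Our estimator for $\phi=0$ is this estimator applied to the drawn labels, and a matrix version of $(I-P)^{-1}$ appears in its known covariance. That theory fixes the number of densities and takes many draws from each, whereas here a label may be drawn only once. Limit theorems for the related matrix scaling problem, with two independent samples, are given by Harchaoui et al. (2020) and González-Sanz et al. (2022).

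The second line concerns estimating a sum from weighted and uniform samples, which is our problem when every component equals the target. The order of the required sample size was studied by Motwani et al. (2007) and determined by Beretta & Tětek (2021); see also Bhattacharya et al. (2026). Our estimator for $\phi>0$ uses the inverse probability weights of Horvitz & Thompson (1952) in a self-consistent way. This idea is familiar from capture–recapture (Sanathanan, 1972), and Braams (2026) applies it to a single partition function. Efficiency theory for size-biased sampling from a finite population goes back to Bickel et al. (1992).

Other recent work assumes that normalised components (West et al., 2022) or the full proposal density (Block & Shetty, 2026) can be evaluated. To our knowledge, the efficiency bound above and its attainment for $K\gg N$ are new.

In Section 2 we describe the setting and state the lower bound. In Section 3 we construct estimators that attain it and compare them with existing ones. Section 4 discusses the scope of the results. The proofs are collected in Appendix 1.

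## 2 A lower bound for intractable proposals

### 2.1 Overview of the setting

A *problem* consists of a measure $\mu$ on a space $\mathcal X$, a joint probability density $\bar q(x,l)$ on $\mathcal X\times\{1,\dots,K\}$, and two unnormalised targets $\tilde\pi$ and $\tilde\pi'$. Their integrals $Z$ and $Z'$ are positive and finite. Write

$$
\alpha_l=\int\bar q(x,l)\,\mu(dx),\qquad \psi(x)=\sum_l\bar q(x,l),\qquad q_l=\frac{\bar q(\cdot,l)}{\alpha_l},\qquad r_l=\frac{q_l}{\psi}.
$$

We take $\psi>0$ on $\mathcal X$. A label is *empty* if $\bar q(\cdot,l)\equiv0$. All other labels have $\alpha_l>0$, and sums and conditions on $l$ refer to these.

The normalised importance weights are $f=\tilde\pi/(Z\psi)$ and $f'=\tilde\pi'/(Z'\psi)$. We treat two estimands together:

$$
\tau=\log Z\ \text{ with } g=f,\qquad\text{or}\qquad \tau=\log(Z/Z')\ \text{ with } g=f-f'.
$$

The second covers Bayes factors. It also covers the expectation of a bounded positive function under the first target, on taking $\tilde\pi'$ to be that function times $\tilde\pi$.

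Put $\psi(a)=\int a\psi\,d\mu$, $\langle a,b\rangle=\psi(ab)$, $\|a\|^2=\langle a,a\rangle$ and $\bar a_l=\psi(ar_l)$. The Gibbs kernel is

$$
Pa(x)=\sum_l\alpha_lr_l(x)\,\bar a_l .
$$

It is self-adjoint on $L^2(\psi)$, with $0\le P\le I$.

An *$(N,M)$-estimator* receives independent draws $(X_n,L_n)\sim\bar q$ for $n=1,\dots,N$. It may inspect up to $M$ further labels, chosen adaptively and with randomisation. It can evaluate the targets at every $X_n$, and $\bar q(X_n,l)$ for every drawn or inspected label $l$. As in Kong et al. (2003), it learns about $\mu$ only through the draws.

The estimators $\widehat Z_{GF_1}$ and $\widehat Z_{GF_2}$ of Medina-Aguayo & Everitt (2019) have $M=0$. The Rao-Blackwellized estimator

$$
\widehat Z_{RB}=\frac1N\sum_n\frac{\tilde\pi(X_n)}{\psi(X_n)}
$$

has $M=K$. It estimates $\tau$ with asymptotic variance $\{\|g\|^2-\psi(g)^2\}/N$.

### 2.2 The efficiency bound

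Suppose that each label is inspected with probability $\phi$. A label of mass $\lambda/N$ is then drawn or inspected with probability close to $w(\lambda)$, where

$$
w(\lambda)=1-(1-\phi)e^{-\lambda},\qquad h(\lambda)=\frac{\lambda w'(\lambda)}{w(\lambda)}=\frac{\lambda\{1-w(\lambda)\}}{w(\lambda)} .
\tag{1}
$$

The elasticity $h$ measures how much an error in the mass of a label affects its inverse probability weight. For $\phi\in[0,1]$, let $\theta_\phi$ be the solution in $[0,1]$ of

$$
\theta e^{1-\theta}=1-\phi .
$$

It decreases continuously from $\theta_0=1$ to $\theta_1=0$, and $1-\theta_\phi\sim(2\phi)^{1/2}$ as $\phi\downarrow0$.

**Lemma 1.** *For $\phi\in(0,1]$ and $\lambda>0$ we have $h(\lambda)\le\theta_\phi$, with equality at $\lambda=1-\theta_\phi$.*

Define

$$
V_\phi=\sum_{k\ge0}\theta_\phi^k\langle g,P^kg\rangle-\psi(g)^2\in[0,\infty].
\tag{2}
$$

We also need a version with a separate discount for each label. Given numbers $0\le h_l<1$, set

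$$
Ha=\sum_l\alpha_lh_lr_l\,\bar a_l,\qquad V(H)=\langle g,(I-H)^{-1}g\rangle-\psi(g)^2 .
\tag{3}
$$

Since $\langle a,Ha\rangle=\sum_l\alpha_lh_l\bar a_l^2$, the inequalities $h_l\le\theta_\phi<1$ imply $H\le\theta_\phi P$, and hence $V(H)\le V_\phi$.

Splitting a label into several proportional pieces changes neither $g$ nor $P$. This suggests the following neighbourhoods of a reference problem $\mathcal M^0$ with joint density $\bar q^0$ and $J$ non-empty labels. For $\eta\in(0,1)$, a problem with $K$ labels is an *$\eta$-refinement* of $\mathcal M^0$ if:

- it has the same functions $\tilde\pi$ and $\tilde\pi'$, and its dominating measure has a density in $[1-\eta,1+\eta]$ with respect to that of $\mathcal M^0$;
- its non-empty labels fall into $J$ classes, each $\bar q(\cdot,l)$ in class $j$ is a constant multiple of $\bar q^0(\cdot,j)$, and the multiples in each class have a sum in $[1-\eta,1+\eta]$.

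Let $K$ and $M$ depend on $N$. The local minimax risk is

$$
R_\eta=\lim_{A\to\infty}\liminf_{N\to\infty}\ \inf_{\widehat\tau}\ \sup\ E\min\{A,\,N(\widehat\tau-\tau)^2\},
$$

where the infimum is over $(N,M)$-estimators and the supremum is over $\eta$-refinements. We can now state the lower bound, which is proved in Appendix 1.

**Theorem 1.** *Let $\mathcal M^0$ have finitely many labels and bounded $f$ and $f'$. Suppose that $K/N\to\infty$ and $M/K\to\phi\in[0,1)$. Then, for either estimand and every $\eta\in(0,1)$,*

$$
R_\eta\ge V_\phi(\mathcal M^0).
$$

For $\phi>0$, the hardest refinements have about $N/(1-\theta_\phi)$ non-empty labels. With fewer, repeated draws reveal their number more accurately. With more, inspection does.

**Remark 1.** The proof gives a bound for other profiles of weights too. Fix $\lambda_1,\dots,\lambda_J>0$, and allow only refinements in which every label of class $j$ has mass within a factor $1\pm\eta$ of $\lambda_j/N$. The risk is then at least $V(H)$, computed in $\mathcal M^0$ with $h_j=h(\lambda_j)$.

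The two estimands behave very differently. For $\tau=\log Z$ and $\phi>0$, the identity $P1=1$ gives

$$
V_\phi=\frac{\theta_\phi}{1-\theta_\phi}+\big\langle f-1,(I-\theta_\phi P)^{-1}(f-1)\big\rangle .
\tag{4}
$$

The first term is present even when the marginal proposal equals the target. It grows like $(2\phi)^{-1/2}$, and $V_0=\infty$. Thus no estimator that inspects $o(K)$ labels can estimate $Z$ at rate $N^{-1/2}$ uniformly over refinements.

For a ratio we have $\psi(g)=0$, so this term is absent. Under the condition used in Theorem 1 of Medina-Aguayo & Everitt (2019), the worst case is explicit.

**Proposition 1.** *Suppose that $f$ and $f'$ are bounded and that $0<C_-\le q_l\le C_+<\infty$ for all $l$. Put $\gamma=(C_+-C_-)/(C_++C_-)$. For $\tau=\log(Z/Z')$ and every $\phi\in[0,1]$,*

$$
V_\phi\le\frac{\|g\|^2}{1-\theta_\phi\gamma^2}\le\frac{(C_++C_-)^2}{4C_+C_-}\,\|g\|^2 .
$$

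*The first inequality is attained in Example 1, and the second is an equality at $\phi=0$.*

**Example 1 (Running example).** Let $\mathcal X$ consist of two regions of unit measure, on each of which all densities are constant. Take two equally weighted components, with values $(1\pm\gamma)/2$ and $(1\mp\gamma)/2$. Let $f=1\pm s$ with $0<s<1$, and $f'=1$.

Then $P(f-1)=\gamma^2(f-1)$. The bound for the ratio is $s^2/(1-\theta_\phi\gamma^2)$, and the bound for $\log Z$ is larger by $\theta_\phi/(1-\theta_\phi)$. The Rao-Blackwellized variance is $s^2$ in both cases. For $C_+/C_-=9$, that is $\gamma=0.8$, the values are as follows.

| Fraction inspected, $\phi$ | 1 | 0.5 | 0.1 | 0.01 | 0 |
|---|---|---|---|---|---|
| Discount $\theta_\phi$ | 0 | 0.232 | 0.608 | 0.865 | 1 |
| Variance factor for the ratio | 1 | 1.17 | 1.64 | 2.24 | 2.78 |
| Additional variance for $\log Z$ | 0 | 0.30 | 1.55 | 6.40 | $\infty$ |

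## 3 Estimators attaining the bound

### 3.1 Motivation

If the masses $\lambda_l=N\alpha_l$ were known, we could estimate $\psi(X_n)$ by summing $\bar q(X_n,l)/w(\lambda_l)$ over the drawn and inspected labels. Conversely, if the numbers $u_n=1/\psi(X_n)$ were known, we could estimate $\lambda_l$ by importance sampling. Requiring the two estimates to agree gives

$$
\widehat\lambda_l=\sum_{n=1}^Nu_n\,\bar q(X_n,l),\qquad
\frac1{u_n}=\sum_l\frac{c_l\,\bar q(X_n,l)}{W(\widehat\lambda_l)},\qquad
\widehat Z=\frac1N\sum_{n=1}^Nu_n\tilde\pi(X_n).
\tag{5}
$$

Here $c_l$ records whether, or how often, label $l$ was seen, and $W(\lambda_l)$ approximates its expectation. We use the same $u_n$ for $\widehat Z'$, and obtain $\widehat\tau$ by substitution. Two choices of $(c_l,W)$ are considered below.

### 3.2 Inspecting a fraction of the labels

**Algorithm 1: Self-consistent importance sampling, for $\phi\in(0,1]$.**

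1. Draw $(X_n,L_n)\sim\bar q$ for $n=1,\dots,N$.
2. Mark each label independently with probability $\phi$. Set $c_l=1$ if $l$ is drawn or marked, and $c_l=0$ otherwise.
3. Evaluate $\bar q(X_n,l)$ for all $n$ and all $l$ with $c_l=1$.
4. With $W=w$, iterate the first two equations of (5) to convergence, starting from any positive vector $u$.
5. Output $\widehat\tau$.

At $\phi=1$ this is the Rao-Blackwellized estimator. The constant in the lower bound also governs the convergence of step 4.

**Theorem 2.** *Fix $\phi\in(0,1]$ and $\kappa<\infty$. The iteration in Algorithm 1 is a contraction for $\log u$ in the supremum norm, with modulus at most $\theta_\phi$. If $f,f'\le\kappa$ and $r_l\le\kappa$ for all $l$, then for either estimand and every $A>0$,*

$$
E\min\{A,\,N(\widehat\tau-\tau)^2\}\le V(H)+o(1)\le V_\phi+o(1),
$$

*where $H$ is given by (3) with $h_l=h(N\alpha_l)$. The $o(1)$ term is uniform over all such problems, whatever the value of $K$.*

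By Remark 1, the sharper value $V(H)$ is also optimal for the weight profiles described there. The algorithm attains it without being told the profile.

### 3.3 Using only the drawn labels

Now take $c_l=N_l$, the number of draws with label $l$, and $W(\lambda)=\lambda$. Then (5) becomes

$$
\widehat Z=\sum_{n=1}^N\frac{\tilde\pi(X_n)}{\sum_{m=1}^N\widehat q_{L_m}(X_n)},\qquad \widehat q_l=\frac{N\bar q(\cdot,l)}{\widehat\lambda_l}.
\tag{6}
$$

This is the balance heuristic with estimated mixture weights. Solving (5) amounts to scaling the matrix $\{\bar q(X_n,L_m)\}$ to be doubly stochastic (Sinkhorn, 1964). It needs the same density evaluations as the ordinary balance heuristic, at most $N^2$. The solution is determined only up to a common factor, which cancels in a ratio.

**Theorem 3.** *Fix $\kappa<\infty$, and suppose that $f,f'\le\kappa$ and $\kappa^{-1}\le r_l\le\kappa$ for all $l$. For $\tau=\log(Z/Z')$, the estimator obtained from (6) is well defined and, for every $A>0$,*

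$$
E\min\{A,\,N(\widehat\tau-\tau)^2\}\le V_0+o(1),\qquad V_0=\sum_{k\ge0}\langle g,P^kg\rangle<\infty .
$$

*The $o(1)$ term is uniform over all such problems, whatever the value of $K$.*

Together, the three theorems identify the risk exactly.

**Corollary 1.** *Assume the conditions of Theorem 1. If $\phi=0$ and $\tau$ is a log-ratio, assume also that the functions $r_j$ of $\mathcal M^0$ are bounded away from zero. Then*

$$
\lim_{\eta\downarrow0}R_\eta=V_\phi(\mathcal M^0).
$$

In particular, for Bayes factors, inspecting $o(K)$ additional labels cannot improve on the local minimax risk of (6).

**Example 2 (Running example continued).** Take $\gamma=0$, and split the proposal into $K=N^2$ labels of equal mass. Both estimators from the general framework of Medina-Aguayo & Everitt (2019) then reduce to

$$
\widehat Z_{GF_1}=\widehat Z_{GF_2}=Z\sum_nf(X_n)\,(K^{-1}+N_{L_n}-1).
$$

With probability tending to $e^{-1/2}/2$, exactly one pair of draws, say $n$ and $m$, share a label. The resulting estimate of $Z/Z'$ is then $(Z/Z')\{f(X_n)+f(X_m)\}/2+o(1)$, so it is inconsistent. In contrast, $Pg=0$ here, and (6) attains the Rao-Blackwellized variance $s^2/N$.

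## 4 Discussion

Under the stated boundedness conditions, formula (2) gives the exact limit to improving estimators for intractable proposals. Estimating a normalising constant at the usual rate, uniformly over refinements, requires a positive fraction of the labels. A Bayes factor can be estimated at that rate from the drawn labels alone, with a loss set by the mixing of the Gibbs sampler. If a second density with known integral and bounded importance weight is available, Theorem 3 also yields $Z$ itself.

The results are asymptotic and use a truncated quadratic loss. They measure cost by the number of labels inspected, and we have not minimised the number of evaluations for each label. The lower bound does not cover methods that generate new points by annealing, or that use further knowledge of $\mu$. Unbounded ratios $q_l/\psi$, as in Gaussian location families with many components, fall outside the uniform upper bounds. We also do not determine the slower rate at which $Z$ can be estimated when $M/K\to0$.

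## Appendix 1: Proofs

### Proof of Lemma 1

The case $\phi=1$ is trivial. Otherwise put $\theta=\theta_\phi>0$. The inequality $h(\lambda)\le\theta$ is equivalent to $(1-\phi)(\lambda+\theta)\le\theta e^\lambda$. Substituting $1-\phi=\theta e^{1-\theta}$ turns this into $\lambda+\theta\le e^{\lambda+\theta-1}$. This always holds, with equality at $\lambda=1-\theta$. ∎

### Proof of Theorem 1

We use the local asymptotic minimax theorem in the following form (van der Vaart & Wellner, 1996, Theorem 3.11.5). Suppose that experiments indexed by $t\in\mathbb R$ have log-likelihood ratios

$$
t\Gamma_N-t^2V/2+o_P(1),\qquad \Gamma_N\Rightarrow\mathcal N(0,V),\qquad V>0,
$$

under $t=0$, and that $N^{1/2}(\tau_t-\tau_0)\to tV$. Then every sequence of estimators satisfies

$$
\sup_{\mathcal T\text{ finite}}\liminf_N\max_{t\in\mathcal T}E_t\min\{A,N(\widehat\tau-\tau_t)^2\}\ge E\min(A,\Gamma^2),\qquad \Gamma\sim\mathcal N(0,V).
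\tag{7}
$$

*Step 1: a family of refinements.* Throughout this proof $\mu$, $\psi$, $g$ and $\bar a_j$ refer to $\mathcal M^0$, whose mixture weights we call $\rho_j$. Fix $\phi'\in(\phi,1)$ and $\lambda_1,\dots,\lambda_J>0$. Define $w_j=w(\lambda_j)$ and $h_j=h(\lambda_j)$ by (1), with $\phi'$ in place of $\phi$, and put $v_j=1-w_j$. With $H$ as in (3), let

$$
a=(I-H)^{-1}g,\qquad b_j=-h_j\bar a_j,\qquad V=V(H).
$$

The function $a$ is bounded, because $H$ contracts the supremum norm. We show that $R_\eta\ge V$, and may assume that $V>0$.

For fixed $t$, put

$$
\varepsilon=tN^{-1/2},\qquad K_j=\lceil N\rho_j/\lambda_j\rceil,\qquad d_j=\lfloor\varepsilon b_jK_j\rfloor .
$$

Give class $j$ exactly $K_j+d_j$ labels, each with $\bar q(\cdot,l)=\bar q^0(\cdot,j)/K_j$. Leave the other labels empty. Use the dominating measure

$$
\mu_t=\frac{1+\varepsilon a}{Q_t}\,\mu,\qquad Q_t=\sum_j\rho_j(1+d_j/K_j)(1+\varepsilon\bar a_j).
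$$

The total mass is one, and for large $N$ this is an $\eta$-refinement. Each label of class $j$ has mass $(\lambda_j/N)\{1+O(N^{-1/2})\}$.

Since $\psi(a)+\sum_j\rho_jb_j=\psi(a-Ha)=\psi(g)$, we have $Q_t=1+\varepsilon\psi(g)+O(N^{-1})$. The constant $Z$ becomes $Z(1+\varepsilon\langle f,a\rangle)/Q_t$, and similarly for $Z'$. As $\psi(g)$ is either $0$ or $1$, both estimands satisfy

$$
N^{1/2}(\tau_t-\tau_0)\to t\{\langle g,a\rangle-\psi(g)^2\}=tV.
$$

Assign the labels to classes uniformly at random. This does not affect $\tau_t$, and the average risk is at most the maximum risk.

*Step 2: removing adaptivity.* Tell the estimator the class of every drawn or inspected label, treating the empty labels as class $0$. The classes and the points determine all available density values, without reference to $t$.

Given the draws, the classes of the undrawn labels are in uniformly random order. Hence, whichever new labels the estimator names, the answers are distributed as a sample without replacement from the undrawn labels.

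To generate these answers, mark each label independently with probability $\phi'$, and list the classes of the marked undrawn labels in random order. The list has more than $M$ entries with probability tending to one, since $\phi'>\phi$ and $N=o(K)$.

For $j\ge1$, let $n_j$ count the drawn or marked labels of class $j$. Let $n_0$ count the marked empty labels. Define $\mathcal D$ to consist of the points $X_n$, their classes, the pattern of ties among the $L_n$, and $n_1,\dots,n_J$. The names of the drawn labels are uniformly random and can be simulated. So, outside an event of vanishing probability, the estimator can be simulated from $(\mathcal D,n_0)$.

The count $n_0$ is binomial and independent of $\mathcal D$. Its number of trials is $K-O(N)$, and differs from that at $t=0$ by $O(N^{1/2})$. Adding one trial changes its law by $O(K^{-1/2})$ in total variation. The total change is therefore $O\{(N/K)^{1/2}\}=o(1)$, and we may simulate $n_0$ from its law at $t=0$. As the loss is bounded, it suffices to consider randomised estimators based on $\mathcal D$.

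*Step 3: the likelihood.* Write $(k)_n=k(k-1)\cdots(k-n+1)$. Suppose that $m_j$ distinct labels of class $j$ are drawn. They can be chosen in $(K_j+d_j)_{m_j}$ ways, and $n_j-m_j$ is then binomial with parameters $K_j+d_j-m_j$ and $\phi'$. As in the recapture model of Darroch (1958), these factors combine into one falling factorial. The log-likelihood ratio of $t$ against $0$ is

$$
\Lambda_t=\sum_{j=1}^J\left\{\log\frac{(K_j+d_j)_{n_j}}{(K_j)_{n_j}}+d_j\log(1-\phi')\right\}+\sum_n\log\{1+\varepsilon a(X_n)\}-N\log Q_t .
\tag{8}
$$

Put $Y_j=K_j-n_j$ and $S=\sum_n\{a(X_n)-\psi(a)\}$. Under either $0$ or $t$,

$$
Y_j=K_jv_j+O_P(N^{1/2}),\qquad S=O_P(N^{1/2}).
$$

For the first claim, the number of unseen labels in class $j$ is a sum of $O(N)$ negatively correlated indicators, each with mean $v_j+O(N^{-1/2})$. For the second, the $X_n$ are independent with density $1+O(N^{-1/2})$ relative to the law with density $\psi$. The expansions that follow thus hold under both parameter values.

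For $y$ of order $N$ and $d=O(N^{1/2})$ of either sign,

$$
\log\{(y+d)!/y!\}=d\log y+d^2/(2y)+o(1).
$$

Apply this with $y=K_j$ and $y=Y_j$. The $j$th summand in (8) becomes

$$
-d_j\log\frac{Y_j}{K_j(1-\phi')}-\frac{d_j^2}2\left(\frac1{Y_j}-\frac1{K_j}\right)+o_P(1)
=d_j\lambda_j-\frac{\varepsilon b_j}{v_j}(Y_j-K_jv_j)-\frac{t^2}2\rho_jh_j\bar a_j^2+o_P(1),
$$

where we used $h_j=\lambda_jv_j/w_j$. The remaining terms are

$$
\sum_n\log\{1+\varepsilon a(X_n)\}=N\varepsilon\psi(a)+\varepsilon S-\frac{t^2}2\|a\|^2+o_P(1)
$$

and, since $N\rho_j/K_j=\lambda_j+O(N^{-1})$,

$$
N\log Q_t=N\varepsilon\psi(a)+\sum_jd_j\lambda_j-t^2\langle a,Ha\rangle-\frac{t^2}2\psi(g)^2+o(1).
$$

Now $\|a\|^2-\langle a,Ha\rangle-\psi(g)^2=V$, so

$$
\Lambda_t=t\Gamma_N-\frac{t^2}2V+o_P(1),\qquad
\Gamma_N=N^{-1/2}\Big\{S-\sum_j\frac{b_j}{v_j}(Y_j-K_jv_j)\Big\}.
$$

*Step 4: conclusion.* Under both parameter values, $\Lambda_t$ is finite with probability tending to one and is tight. The two sequences of laws are therefore mutually contiguous.

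By Le Cam's first lemma, every subsequential weak limit $\Gamma$ of $\Gamma_N$ under $t=0$ satisfies $E\exp(t\Gamma-t^2V/2)=1$ for all $t$. Hence $\Gamma_N\Rightarrow\mathcal N(0,V)$; this argument is standard (Le Cam & Yang, 2000). Applying (7) and letting $A\to\infty$ gives $R_\eta\ge V(H)$.

Letting $\phi'\downarrow\phi$ with the $\lambda_j$ fixed proves Remark 1. For the theorem, choose $\lambda_j=1-\theta_{\phi'}$. Then $H=\theta_{\phi'}P$ by Lemma 1, and $R_\eta\ge V_{\phi'}$. The terms of the series (2) are non-negative, so $V_{\phi'}\uparrow V_\phi$ as $\phi'\downarrow\phi$. ∎

### Proof of Proposition 1

This is an instance of the inequality of Hopf (1963), and we give the short argument. Let $k=C_+/C_-$. If two probabilities $p$ and $p'$ have odds ratio at most $k^2$, then $p-p'\le(k-1)/(k+1)=\gamma$.

The cross ratios $q_l(x)q_i(y)/\{q_l(y)q_i(x)\}$ are at most $k^2$. Thus any two components are within $\gamma$ in total variation, and so are any two conditional laws of $L$ given $X$. It follows that $P$ contracts the oscillation $\sup a-\inf a$ by a factor $\gamma^2$.

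The operator $P$ has finite rank, and its eigenfunctions with non-zero eigenvalue are bounded. Its eigenvalues on centred functions therefore lie in $[0,\gamma^2]$. Summing (2) gives the first inequality, and the second follows from $\theta_\phi\le1$. In Example 1, $g$ is an eigenfunction with eigenvalue $\gamma^2$. ∎

### Proof of Theorems 2 and 3

Call the setting of Theorem 2 case A and that of Theorem 3 case B. Constants $C$ and all order terms depend only on $\kappa$ and, in case A, on $\phi$. Put

$$
\lambda_l=N\alpha_l,\qquad \omega_l=\frac{c_l}{W(\lambda_l)},\qquad h_l=\frac{\lambda_lW'(\lambda_l)}{W(\lambda_l)} .
$$

In case B we have $h_l=1$ and $H=P$. In both cases $\sum_l\alpha_l\omega_l\le C$.

Let $a=\sum_{k\ge0}H^kg$, so that $a-Ha=g$. This function is bounded by $C$. In case A, $H$ contracts the supremum norm by $\theta_\phi$. In case B, $\psi(g)=0$ and the kernel of $P$ relative to $\psi$ is at least $\kappa^{-1}$, so

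$$
\|P^kg\|_\infty\le(1-\kappa^{-1})^k\|g\|_\infty .
\tag{9}
$$

Write $\psi_N$ for the empirical distribution of the $X_n$. Let $\mathcal G$ be the $\sigma$-field generated by the labels and marks. Given $\mathcal G$, the $X_n$ are independent, with densities $r_{L_n}\le\kappa$ relative to $\psi$.

*Step 1: moment bounds.* For $N\ge2$, $s\in[0,1]$ and $j\in\{0,1\}$,

$$
|(1-s)^{N-j}-e^{-Ns}|+|e^{-(N-j)s}-e^{-Ns}|\le CN^{-1}e^{-Ns/4}.
\tag{10}
$$

This follows from $0\le e^{-ms}-(1-s)^m\le ms^2e^{-ms}$ and the mean value theorem.

For deterministic numbers $|\beta_l|\le C$, define $\zeta(\beta)=\sum_l\alpha_l\beta_l(\omega_l-1)$. We claim that

$$
E\,\zeta(\beta)^6\le CN^{-3}.
\tag{11}
$$

In case B, $\zeta(\beta)$ is a centred average of the independent bounded variables $\beta_{L_n}$, and the claim is standard.

In case A, put $w_l=w(\lambda_l)\ge\phi$, $v_l=1-w_l$ and $U_l=1-c_l$. Then

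$$
\zeta(\beta)=-\sum_l\frac{\alpha_l\beta_l}{w_l}(U_l-v_l),\qquad EU_l=(1-\phi)(1-\alpha_l)^N .
$$

By (10), the mean of $\zeta(\beta)$ is $O(N^{-1})$. Each $U_l$ is a decreasing function of the multinomial count $N_l$ and its own independent mark, so the $U_l$ are negatively associated (Joag-Dev & Proschan, 1983). For centred, negatively associated variables $\xi_l$, Shao (2000) proves that

$$
E\Big(\sum_l\xi_l\Big)^6\le C\Big\{\Big(\sum_lE\xi_l^2\Big)^3+\sum_lE\xi_l^6\Big\}.
$$

Apply this separately to the terms with positive and negative $\beta_l$. For $p=2$ and $p=6$,

$$
\sum_lE|\xi_l|^p\le C\sum_l\alpha_l^pe^{-\lambda_l}=CN^{1-p}\sum_l\alpha_l\lambda_l^{p-1}e^{-\lambda_l}\le CN^{1-p},
$$

which proves (11).

Next, for a fixed function $|b|\le C$, put $D_l(b)=(\psi_N-\psi)(br_l)$. Then

$$
E\sum_l\alpha_l\omega_lD_l(b)^2\le C/N .
\tag{12}
$$

In case A this holds because $\omega_l\le1/\phi$. In case B the sum equals $N^{-1}\sum_mD_{L_m}(b)^2$. Given the $m$th draw, $D_{L_m}(b)$ is $O(N^{-1})$ plus $N^{-1}$ times a sum of $N-1$ independent, centred, bounded variables, and (12) follows.

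Finally, we record a Taylor bound. For all $s\ge0$ in case A, and for $s\ge1/(e\kappa)$ in case B,

$$
\left|\frac{W(\lambda_l)}{W(\lambda_ls)}-1+h_l(s-1)\right|\le C(s-1)^2 .
\tag{13}
$$

In case B the left side is $(s-1)^2/s$. In case A with $s\ge1/2$, the second derivative in $s$ is bounded by $C\lambda_l^2e^{-\lambda_l/2}\le C$. For $s<1/2$, use $\phi\le w\le1$.

*Step 2: locating the solution.* Write $u_n=e^{\delta_n}/\psi(X_n)$. Equations (5) become $\delta=F(\delta)$, where

$$
F_n(\delta)=-\log\sum_l\frac{\alpha_lr_l(X_n)c_l}{W(\lambda_ls_l)},\qquad s_l=\frac1N\sum_me^{\delta_m}r_l(X_m).
$$

Almost surely the sum is positive, since it includes $l=L_n$. Labels with $s_l=0$ make no contribution. Differentiation gives

$$
\frac{\partial F_n}{\partial\delta_m}=\sum_lA_{nl}\,\frac{\widehat\lambda_lW'(\widehat\lambda_l)}{W(\widehat\lambda_l)}\,B_{lm},
$$

where $A$ and $B$ are the stochastic matrices with

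$$
A_{nl}\propto\alpha_lr_l(X_n)c_l/W(\widehat\lambda_l),\qquad B_{lm}\propto e^{\delta_m}r_l(X_m).
$$

In case A, the Jacobian is non-negative with row sums at most $\theta_\phi$, by Lemma 1. This proves the contraction claim. The unique solution satisfies $\|\delta\|_\infty\le\|F(0)\|_\infty/(1-\theta_\phi)$.

In case B we use the usual contraction argument for matrix scaling (Franklin & Lorenz, 1989). The Jacobian is stochastic, and each row dominates $\kappa^{-4}$ times any other row. So $F$ commutes with adding constants and contracts oscillations by $1-\kappa^{-4}$. Up to constants, there is a unique $\delta$ with $F(\delta)=\delta+c\mathbf 1$ for some $c$. Averaging $e^{\delta_n-F_n(\delta)}$ over $n$ gives $e^{-c}=\sum_lN_l/N=1$, so $c=0$. Choosing $\sum_n\delta_n=0$, which does not affect $\widehat\tau$, we obtain $\|\delta\|_\infty\le2\kappa^4\|F(0)\|_\infty$.

At $\delta=0$ we have $s_l=1+D_l(1)\le\kappa$, and $s_l\ge\kappa^{-1}$ in case B. Since $\sum_l\alpha_lr_l=1$, (13) gives

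$$
|e^{-F_n(0)}-1|\le|\zeta\{r_\cdot(X_n)\}|+C\sum_l\alpha_l\omega_l|D_l(1)| .
$$

The last sum is $O_P(N^{-1/2})$, by (12) and the Cauchy–Schwarz inequality. Conditioning on $\mathcal G$ and using (11),

$$
E\sum_n\zeta\{r_\cdot(X_n)\}^6\le\kappa N\sup_xE\,\zeta\{r_\cdot(x)\}^6\le CN^{-2}.
$$

Therefore

$$
\|\delta\|_\infty=O_P(N^{-1/3}).
\tag{14}
$$

From now on we work on the event $\|\delta\|_\infty\le1$.

*Step 3: a linear expansion.* Define

$$
\Delta(b)=\frac1N\sum_ne^{\delta_n}b(X_n)-\psi(b).
$$

Then $s_l=1+\Delta(r_l)$, and $|\Delta(br_l)|\le|D_l(b)|+C\|\delta\|_\infty$ for $|b|\le C$. Multiply the identity $1=e^{\delta_n-F_n(\delta)}$ by $a(X_n)$ and average over $n$ to get

$$
\psi_N(a)=\sum_l\alpha_l\omega_l\,\frac{W(\lambda_l)}{W(\lambda_ls_l)}\,\{\bar a_l+\Delta(ar_l)\}.
$$

By (13), the right side equals

$$
\sum_l\alpha_l\omega_l\{\bar a_l+\Delta(ar_l)-h_l\bar a_l\Delta(r_l)\}
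$$

up to an error of at most $C\sum_l\alpha_l\omega_l\{D_l(1)^2+D_l(a)^2+\|\delta\|_\infty^2\}$. This error is $O_P(N^{-2/3})$, by (12) and (14).

Now $\sum_l\alpha_l\bar a_l=\psi(a)$ and $\sum_l\alpha_lr_l(a-h_l\bar a_l)=a-Ha=g$. Writing $\omega_l=1+(\omega_l-1)$, we obtain

$$
\Delta(g)=T-\Delta(G)+O_P(N^{-2/3}),
$$

where

$$
T=(\psi_N-\psi)(a)-\zeta(\bar a),\qquad G(x)=\sum_l\alpha_l(\omega_l-1)r_l(x)\{a(x)-h_l\bar a_l\}.
$$

The function $G$ is $\mathcal G$-measurable, and $E\|G\|^2\le C/N$ by (11). With $\bar r=N^{-1}\sum_nr_{L_n}$,

$$
\Delta(G)=\frac1N\sum_n(e^{\delta_n}-1)G(X_n)+\frac1N\sum_n\{G(X_n)-\psi(Gr_{L_n})\}+\langle G,\bar r-1\rangle .
$$

The first term is $O_P(N^{-5/6})$, by (14). Given $\mathcal G$, the second is centred with variance at most $\kappa\|G\|^2/N$, so it is $O_P(N^{-1})$. The third is also $O_P(N^{-1})$, because $E\|\bar r-1\|^2\le C/N$.

Lastly, $\widehat Z/Z=1+\Delta(f)$ with $\Delta(f)=O_P(N^{-1/3})$, and similarly for $Z'$. Taking logarithms gives

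$$
\widehat\tau-\tau=T+O_P(N^{-2/3}).
\tag{15}
$$

*Step 4: the second moment of $T$.* In case B, $T=N^{-1}\sum_n\{a(X_n)-\bar a_{L_n}\}$, and

$$
N\,ET^2=\|a\|^2-\langle a,Pa\rangle=\langle g,a\rangle=V_0 .
$$

In case A, put $S=\sum_n\{a(X_n)-\psi(a)\}$ and $z_l=\lambda_l\bar a_l/w_l$. Then

$$
NT=S+\sum_lz_l(U_l-v_l),\qquad |z_l|\le C\lambda_l,\qquad \sum_l|z_l|\le CN.
$$

We have $ES^2=N\{\|a\|^2-\psi(a)^2\}$. By (10),

$$
EU_l=v_l+O(N^{-1}e^{-\lambda_l/4}),\qquad \operatorname{var}(U_l)=v_lw_l+O(N^{-1}e^{-\lambda_l/4}),
$$

and

$$
E(SU_l)=-(1-\phi)\lambda_l(1-\alpha_l)^{N-1}\{\bar a_l-\psi(a)\}=-\lambda_lv_l\{\bar a_l-\psi(a)\}+O(N^{-1}).
$$

For $i\ne l$, the mean value theorem gives

$$
\operatorname{cov}(U_i,U_l)=-(1-\phi)^2N\alpha_i\alpha_l\,y^{N-1}
$$

for some $y$ between $1-\alpha_i-\alpha_l$ and $(1-\alpha_i)(1-\alpha_l)\le e^{-\alpha_i-\alpha_l}$. Hence, again by (10),

$$
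\operatorname{cov}(U_i,U_l)=-\lambda_i\lambda_lv_iv_l/N+O(N^{-2}).
$$

After multiplication by the coefficients $z_l$ and summation, each of these errors contributes $O(1)$ to $E(NT)^2$. So does adding the diagonal $N^{-1}\sum_lz_l^2\lambda_l^2v_l^2$ to complete the square in the covariance sum. Using $z_l\lambda_lv_l=N\alpha_lh_l\bar a_l$, we find

$$
\begin{aligned}
N\,ET^2&=\|a\|^2-\psi(a)^2-2\{\langle a,Ha\rangle-\psi(a)\psi(Ha)\}+\langle a,Ha\rangle-\psi(Ha)^2+O(N^{-1})\\
&=\langle a,(I-H)a\rangle-\{\psi(a)-\psi(Ha)\}^2+O(N^{-1})\\
&=V(H)+O(N^{-1}).
\end{aligned}
$$

The function $x\mapsto\min(A,x^2)$ is bounded and Lipschitz. By (15), the truncated risk is therefore at most $N\,ET^2+o(1)$, uniformly. In case A, Lemma 1 gives $V(H)\le V_\phi$. This proves both theorems. ∎

### Proof of Corollary 1

Theorem 1 gives the lower bound, and settles the case $\phi=0$, $\tau=\log Z$.

In an $\eta$-refinement, the joint law of the point and its class has density $1+O(\eta)$ relative to that in $\mathcal M^0$. The weights $f$ and $f'$ also change by factors $1+O(\eta)$. The kernel $P$ depends only on this joint law, so each $\langle g,P^kg\rangle$ converges to its reference value as $\eta\downarrow0$, uniformly over refinements. Since $r_j\le1/\rho_j$ in $\mathcal M^0$, the required boundedness conditions hold with a common $\kappa$ for small $\eta$.

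If $\phi>0$, run Algorithm 1 with a marking probability $\phi''\in(0,\phi)$, and return an arbitrary value if more than $M$ labels are marked. This event has vanishing probability. Theorem 2 and dominated convergence in (2) give $\lim_{\eta\downarrow0}R_\eta\le V_{\phi''}(\mathcal M^0)$. Now let $\phi''\uparrow\phi$.

If $\phi=0$ and $\tau$ is a log-ratio, use Theorem 3, with the series dominated by means of (9). ∎
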